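\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{mth}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\LL}{{\mathbb L}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fii}{\varphi}
\newcommand{\Lap}{\Delta}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Int}{\operatorname{Int}}

\begin{document}

\title[The hard edge limit for radial potentials]
{A short proof of the hard edge scaling limit for radially symmetric potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Ameur's scaling limit for normal matrix ensembles
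confined to their droplet. The potential is radially symmetric, with a connected
droplet and positive Laplacian on the outer boundary. The proof rests on one
Gaussian bound, valid for monomials of all degrees, and dominated convergence.
\end{abstract}

\maketitle

\section{Introduction and main result}

The eigenvalues of a large random normal matrix gather on a compact set, the
droplet. If they are forbidden to leave this set, one speaks of a hard edge (or,
more precisely, a soft/hard edge). The density close to such an edge is described
by the function
\begin{equation}\label{hfun}
H(z)=\int_{-\infty}^0\frac{\gamma(z-t)}{\fii(t)}\,dt,\qquad
\gamma(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}},\qquad
\fii(t)=\int_t^\infty\gamma(y)\,dy.
\end{equation}
Note that $H$ is entire, since $\fii\ge 1/2$ on the negative axis.

This profile goes back to Smith \cite{Sm}; a derivation for the Ginibre ensemble
is found in \cite[Section 2.3]{AKM}. Ameur \cite{A} obtained it for radially
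symmetric potentials, by adapting the quasipolynomials of Hedenmalm and Wennman
\cite{HW}, and the method was extended to other boundary confinements in
\cite{AKS}. More recently, Cronvall and Wennman \cite[Theorem C]{CW} removed the
symmetry assumption, for real-analytic potentials which are strictly subharmonic
near a droplet with analytic boundary. They use Paley--Wiener theory and a
construction of peak polynomials.

In this note we prove the theorem of \cite{A} by little more than one-variable
calculus. The only input from potential theory is the classical description of
the equilibrium measure, recalled next.

\subsection{Basic setup}
Let $Q:\C\to\R\cup\{+\infty\}$ be lower semicontinuous, with
$\liminf_{\zeta\to\infty}Q(\zeta)/\log|\zeta|^2>1$. We suppose that the set
$\Sigma=\{Q<+\infty\}$ has nonempty interior, on which $Q$ is $C^2$-smooth. (In
\cite{A} it is real-analytic there.) We write $\Lap=\partial\bar\partial$ and
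$dA=dx\,dy/\pi$.

The \textit{equilibrium measure} $\sigma$ is the unique minimizer of
$$\iint\log\frac1{|\zeta-\eta|}\,d\mu(\zeta)\,d\mu(\eta)+\int Q\,d\mu$$
over compactly supported probability measures $\mu$. Its support $S$ is the
\textit{droplet}. As in \cite{A}, we require $S$ to be connected and contained in
$\Int\Sigma$. We shall use two standard facts, see \cite{ST,HM}:
\begin{gather}
d\sigma=\Lap Q\cdot\1_S\,dA,\label{eqm}\\
Q(\zeta)=\int\log|\zeta-\eta|^2\,d\sigma(\eta)+\mathrm{const.}
\qquad\text{for quasi-every }\zeta\in S.\label{frost}
\end{gather}

\subsection{Hard edge ensembles}
The hard edge ensemble is the random configuration $\{\zeta_j\}_1^n$ whose density
with respect to $dA^{\otimes n}$ is proportional to
$$\prod_{j<k}|\zeta_j-\zeta_k|^2\prod_{j=1}^n e^{-nQ(\zeta_j)}\1_S(\zeta_j).$$
It is a determinantal process. Its kernel $\bfK_n$ is the reproducing kernel of
the subspace of $L^2(dA)$ formed by the functions $p\,e^{-nQ/2}\1_S$, with $p$ an
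analytic polynomial of degree less than $n$. The $1$-point function is
$\bfR_n(\zeta)=\bfK_n(\zeta,\zeta)$.

\subsection{Scaling limit}
From now on $Q$ is radially symmetric. By uniqueness so is $\sigma$, and hence $S$
is a disc or an annulus. Fix a point on the outer circle. We magnify about this
point by the factor $\sqrt{n\Lap Q}$, with the outward normal as the positive real
direction. Here, as in \cite{A}, the definition presupposes that $\Lap Q>0$ at the
point.

The magnified process is unaffected by translations, rotations and dilations of
the $\zeta$-plane. We may therefore take the centre of symmetry to be $0$ and the
chosen point to be $1$, so that
$$S=\{a\le|\zeta|\le1\},\qquad 0\le a<1.$$
The rescaled kernel and $1$-point function are then
$$K_n(z,w)=\eps_n^2\,\bfK_n(1+\eps_nz,1+\eps_nw),\qquad R_n(z)=K_n(z,z),
\qquad \eps_n=\frac1{\sqrt{n\Lap Q(1)}}.$$
Let $\LL=\{\re z<0\}$. The following is Theorem 1 of \cite{A}.

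\begin{mth}\label{main}
Let $Q$ be a radially symmetric potential as above, with connected droplet and
$\Lap Q(1)>0$. Then $\sup_n\sup_{\C}R_n<\infty$, and
$$R_n(z)\to H(z+\bar z)\cdot\1_{\LL}(z)$$
locally uniformly on $\C\setminus i\R$. In particular, the convergence holds
boundedly almost everywhere on $\C$.
\end{mth}

The same argument gives the limits of all $k$-point functions, without a
compactness argument; see Corollary \ref{kpoint}.

\subsection{Comments}
For a radial weight the orthogonal polynomials are monomials. The customary way
to exploit this is to apply Laplace's method to their norms and recognize a
Riemann sum; see \cite{CP,Se,BS}. Closest to this note is the work of Seo
\cite[Section 3]{Se} on the spectral radius of hard edge ensembles, where the
integral $H(0)$ is obtained in this way. There the degrees are split at
$n-\sqrt n\log n$. For the high degrees, one locates the critical points and makes
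a Laplace expansion with errors uniform in the degree; the low degrees are
estimated separately.

We keep the monomials and the Riemann sum. The simplification comes from Lemma
\ref{gauss}, where we expand about the point of evaluation instead of the critical
point. This gives one bound for all degrees, up to the boundary of the droplet.
It yields the global bound in Theorem \ref{main}, and it reduces the scaling limit
to a pointwise limit of single terms. Thus we need no splitting of the degrees,
no asymptotics for critical points and no uniform error terms. The Laplacian
growth, foliation flow and $\bar\partial$-estimates of \cite{A} are not needed
either.

Several ingredients have precedents. Convexity in the logarithmic variable and
the Gaussian shape of the single terms are familiar from circle-invariant partial
Bergman kernels \cite{RS,ZZ}. An upper bound on $\Lap Q$ is used to bound norms
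from below in the tail estimate of \cite{Se}. Garc\'{\i}a-Zelada \cite{GZ} obtains
limits of radial kernels, in other regimes, by dominated convergence. At the
centre of a disc we use a standard subharmonicity estimate, cf.\
\cite[Section 3]{AKM}, and we include its proof.

\subsection{Notation}
We put $M=\max_S\Lap Q>0$. The letters $C,c$ stand for positive constants, not
always the same, which do not depend on $n$.

\section{Some preparations}

We first write $\bfR_n$ in terms of log-concave probability densities on an
interval, and then estimate these densities.

\subsection{The logarithmic variable}
As $\zeta$ runs through $S\setminus\{0\}$, the variable $s=\log|\zeta|^2$ runs
through the interval $I=[\log a^2,0]$, to be read as $(-\infty,0]$ if $a=0$. For
radial integrands, $dA$ becomes $e^s\,ds$. Set $q(s)=Q(e^{s/2})$.

\begin{lem}\label{convex}
We have $0\le q''\le M$ on $I$, $q'(0)=1$ and $q''(0)=\Lap Q(1)$. Moreover, $q'$
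assumes on $I$ every value in $(0,1]$.
\end{lem}

\begin{proof}
By \eqref{eqm}, the law of $\log|\eta|^2$ under $\sigma$ has the continuous
density $\rho(u)=e^u\Lap Q(e^{u/2})$ on $I$, and $0\le\rho\le M$. The mean of
$\log|\zeta-\eta|^2$ over the circle $|\eta|^2=e^u$ is $\max(s,u)$. Hence
\eqref{frost} says that
$$q(s)=\int_I\max(s,u)\,\rho(u)\,du+\mathrm{const.},$$
and by continuity this holds for all $s\in I$. It follows that
$q'(s)=\int_{\inf I}^s\rho(u)\,du$ is the distribution function of $\rho$, which
gives all the assertions.
\end{proof}

The monomials $\zeta^{j-1}$, $1\le j\le n$, are orthogonal with respect to
$e^{-nQ}\1_S\,dA$, and their squared norms are
$Z_{j,n}=\int_Ie^{ju-nq(u)}\,du$. Therefore, for $\zeta\in S\setminus\{0\}$,
\begin{equation}\label{sum}
|\zeta|^2\,\bfR_n(\zeta)=\sum_{j=1}^nf_{j,n}(s),\qquad\text{where}\quad
f_{j,n}(s)=\frac{e^{js-nq(s)}}{Z_{j,n}}.
\end{equation}
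Each $f_{j,n}$ is a probability density on $I$.

\subsection{A Gaussian bound for weighted monomials}

\begin{lem}\label{gauss}
There is a constant $C$ such that, for all $1\le j\le n$ and all $s\in I$,
$$f_{j,n}(s)\le C\sqrt n\,\exp\Big(-\frac{(j-nq'(s))^2}{2nM}\Big).$$
\end{lem}

\begin{proof}
Put $d=j-nq'(s)$ and $m=s+d/(nM)$. Since $q''\le M$, Taylor's formula at $s$
gives, for $u\in I$,
\begin{equation}\label{parabola}
\log\frac{f_{j,n}(u)}{f_{j,n}(s)}\ge d\cdot(u-s)-\frac{nM}2(u-s)^2
=\frac{d^2}{2nM}-\frac{nM}2(u-m)^2.
\end{equation}
The vertex $m$ of this parabola belongs to $I$. Indeed, by Lemma \ref{convex}
there is $u_*\in I$ with $q'(u_*)=j/n$. Then $m-s=(q'(u_*)-q'(s))/M$, and as
$0\le q''\le M$, the point $m$ lies between $s$ and $u_*$.

Let $\ell=\min(1,|I|/2)$. Then $I$ contains an interval of length $\ell/\sqrt n$
with $m$ as an endpoint. Integrating $f_{j,n}$ over this interval and using
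\eqref{parabola}, we find
\[1\ge f_{j,n}(s)\,e^{d^2/(2nM)}\cdot e^{-M/2}\,\frac{\ell}{\sqrt n}.\qedhere\]
\end{proof}

\begin{cor}\label{bound}
We have $\bfR_n\le Cn$ on $\C$, for all $n\ge1$.
\end{cor}

\begin{proof}
Comparison with an integral shows that
$\sum_{j\in\Z}e^{-(j-\alpha)^2/(2nM)}\le1+\sqrt{2\pi nM}$ for every real $\alpha$.
So \eqref{sum} and Lemma \ref{gauss} give $|\zeta|^2\bfR_n(\zeta)\le Cn$ on $S$.
Since $\bfR_n=0$ off $S$, only the case $a=0$, $|\zeta|\le1/2$ remains.

In this case the disc $D$ with centre $\zeta$ and radius $1/(2\sqrt n)$ lies in
$S$. Because $\Lap Q\le M$, the function
$\eta\mapsto|\bfK_n(\eta,\zeta)|^2e^{nM|\eta-\zeta|^2}$ has a subharmonic
logarithm in $D$, and is thus itself subharmonic. The sub-mean value inequality
and the reproducing property give
\[\bfR_n(\zeta)^2\le4ne^{M/4}\int_D|\bfK_n(\eta,\zeta)|^2\,dA(\eta)
\le4ne^{M/4}\,\bfR_n(\zeta).\qedhere\]
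\end{proof}

\section{The hard edge scaling limit}

In this section we abbreviate $\eps=\eps_n$. Thus $n\eps^2q''(0)=1$.

\subsection{The limit of a single term}

\begin{lem}\label{single}
Let $s_n\in I$ and $1\le j_n\le n$ be such that $s_n/\eps\to x$ and
$\eps(j_n-n)\to t$, where $x$ and $t$ are finite. Then
$$\eps f_{j_n,n}(s_n)\to\frac{\gamma(x-t)}{\fii(t)}.$$
\end{lem}

\begin{proof}
For $y\in I/\eps$, put $F_n(y)=j_n\eps y-n(q(\eps y)-q(0))$. This function is
concave and vanishes at $0$. Since $q'(0)=1$, Taylor's formula gives
$$F_n(y)=\eps(j_n-n)\,y-\frac{q''(\xi)}{q''(0)}\,\frac{y^2}2
\qquad\text{for some }\xi\in[\eps y,0].$$
Hence $F_n(y)\to ty-y^2/2$, uniformly on compact subsets of $(-\infty,0]$. In
particular, we can fix $b>0$ so that $F_n(-b)\le-1$ for all large $n$. By
concavity, $F_n(y)\le-|y|/b$ when $y\le-b$. We may therefore use dominated
convergence to conclude that
\[\eps f_{j_n,n}(s_n)=\frac{e^{F_n(s_n/\eps)}}{\int_{I/\eps}e^{F_n(y)}\,dy}
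\to\frac{e^{tx-x^2/2}}{\int_{-\infty}^0e^{ty-y^2/2}\,dy}
=\frac{\gamma(x-t)}{\fii(t)}.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proof}
The uniform bound is Corollary \ref{bound}. If $\re z>0$, then $|1+\eps z|>1$ and
$R_n(z)=0$. Since $H$ is continuous, locally uniform convergence on $\LL$ will
follow if we show that $R_n(z_n)\to H(z+\bar z)$ whenever $z_n\to z\in\LL$.

Write $x=z+\bar z$, $\zeta_n=1+\eps z_n$ and $s_n=\log|\zeta_n|^2$. Then
$s_n/\eps\to x<0$, so $s_n\in I$ for large $n$. Define a step function on
$(-\infty,0]$ by
$$g_n(t)=\eps f_{j_n(t),n}(s_n),\qquad j_n(t)=n+\lceil t/\eps\rceil,
\qquad(-n\eps<t\le0),$$
and $g_n(t)=0$ for $t\le-n\eps$. As $j_n(t)$ takes each of the values
$1,\ldots,n$ on an interval of length $\eps$, the identity \eqref{sum} becomes
$$|\zeta_n|^2R_n(z_n)=\int_{-\infty}^0g_n(t)\,dt.$$

We have $|\eps(j_n(t)-n)-t|\le\eps$, so Lemma \ref{single} shows that
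$g_n(t)\to\gamma(x-t)/\fii(t)$ for each $t\le0$. Furthermore,
$n\eps|1-q'(s_n)|\le Mn\eps^2|s_n/\eps|\le C$, whence
$$\big|\eps\,(j_n(t)-nq'(s_n))-t\big|\le C.$$
Since $n\eps^2$ is a constant, Lemma \ref{gauss} now gives
\begin{equation}\label{dom}
0\le g_n(t)\le Ce^{-ct^2},
\end{equation}
with $C,c$ independent of $n$ and $t$. By dominated convergence, and because
$\zeta_n\to1$,
$$R_n(z_n)\to\int_{-\infty}^0\frac{\gamma(x-t)}{\fii(t)}\,dt=H(x).$$
This proves the theorem. \qed

\subsection{The $k$-point functions}
Let $G(z,w)=e^{z\bar w-|z|^2/2-|w|^2/2}$ be the Ginibre kernel.

\begin{cor}\label{kpoint}
Under the assumptions of Theorem \ref{main}, for each $k\ge1$,
$$\det\big(K_n(z_i,z_j)\big)_{i,j=1}^k\to
\det\big(G(z_i,z_j)H(z_i+\bar z_j)\big)_{i,j=1}^k$$
locally uniformly on $\LL^k$.
\end{cor}

\begin{proof}
Let $z_n\to z$ and $w_n\to w$ in $\LL$, and let $g_n$ and $\tilde g_n$ be the
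corresponding step functions from Section \ref{proof}. Put $\zeta_n=1+\eps z_n$,
$\eta_n=1+\eps w_n$ and $\theta_n=\arg\zeta_n-\arg\eta_n$, with principal
arguments, so that $\theta_n/\eps\to\im(z-w)$. Expanding $\bfK_n$ in monomials, we
get
$$e^{-i(n-1)\theta_n}|\zeta_n\eta_n|\,K_n(z_n,w_n)
=\int_{-\infty}^0e^{i(j_n(t)-n)\theta_n}\sqrt{g_n(t)\tilde g_n(t)}\,dt.$$
By \eqref{dom} and dominated convergence, the right side tends to
$$\frac1{\sqrt{2\pi}}\int_{-\infty}^0
e^{t(z+\bar w)-t^2/2-(\re z)^2-(\re w)^2}\,\frac{dt}{\fii(t)}
=e^{i\im(z^2-w^2)/2}\,G(z,w)H(z+\bar w).$$
The factors $e^{-i(n-1)\theta_n}$ and $e^{i\im(z^2-w^2)/2}$ each consist of a
unimodular function of the first variable times its conjugate at the second. They
therefore cancel in the determinants.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} Y. Ameur, \textit{A note on normal matrix ensembles at the hard edge},
arXiv:1808.06959.

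\bibitem{AKM} Y. Ameur, N.-G. Kang, N. Makarov, \textit{Rescaling Ward identities
in the random normal matrix model}, Constr. Approx. \textbf{50} (2019);
arXiv:1410.4132.

\bibitem{AKS} Y. Ameur, N.-G. Kang, S.-M. Seo, \textit{On boundary confinements
for the Coulomb gas}, arXiv:1909.12403.

\bibitem{BS} S.-S. Byun, S.-M. Seo, \textit{Random normal matrices in the
almost-circular regime}, arXiv:2112.11353.

\bibitem{CP} D. Chafa\"{\i}, S. P\'ech\'e, \textit{A note on the second order
universality at the edge of Coulomb gases on the plane}, J. Stat. Phys.
\textbf{156} (2014), 368--383.

\bibitem{CW} J. Cronvall, A. Wennman, \textit{A direct approach to soft and hard
edge universality for random normal matrices}, arXiv:2511.18628.

\bibitem{GZ} D. Garc\'{\i}a-Zelada, \textit{Edge fluctuations for random normal
matrix ensembles}, arXiv:1812.11170.

\bibitem{HM} H. Hedenmalm, N. Makarov, \textit{Coulomb gas ensembles and Laplacian
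growth}, Proc. Lond. Math. Soc. (3) \textbf{106} (2013), 859--907.

\bibitem{HW} H. Hedenmalm, A. Wennman, \textit{Planar orthogonal polynomials and
boundary universality in the random normal matrix model}, Acta Math. \textbf{227}
(2021); arXiv:1710.06493.

\bibitem{RS} J. Ross, M. Singer, \textit{Asymptotics of partial density functions
for divisors}, arXiv:1312.1145.

\bibitem{ST} E. B. Saff, V. Totik, \textit{Logarithmic potentials with external
fields}, Grundlehren Math. Wiss. \textbf{316}, Springer, 1997.

\bibitem{Se} S.-M. Seo, \textit{Edge scaling limit of the spectral radius for
random normal matrix ensembles at hard edge}, arXiv:1508.06591.

\bibitem{Sm} E. R. Smith, \textit{Effects of surface charge on the two-dimensional
one-component plasma. I}, J. Phys. A \textbf{15} (1982).

\bibitem{ZZ} S. Zelditch, P. Zhou, \textit{Interface asymptotics of partial
Bergman kernels on $S^1$-symmetric K\"ahler manifolds}, arXiv:1604.06655.

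\end{thebibliography}

\end{document}
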